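# Existence and breakdown of the depression-balanced state in networks of stochastic spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-term depression of excitatory-to-excitatory synapses has been proposed as a way to balance a neural network without strong external currents. We analyse the thermodynamic limit of this mechanism rigorously. The network is a dense quenched random graph with couplings of order $1/\sqrt N$ and instantaneous pulses. Its neurons have no reset and fire stochastically, with a bounded gain function $\varphi$ whose logarithm has bounded derivatives. If $\varphi$ is log-concave, as the logistic function is, and inhibition dominates, there is no balanced regime at any coupling strength: the fraction of time during which the excitatory potentials are of order one tends to zero. For identical initial conditions and an attainable balanced rate, we find the limit that replaces it. The excitatory population switches ever faster between silence and saturation, while its spike trains become independent Poisson processes of explicit rate. If instead $\varphi$ is strictly log-convex at the working point, the inhibitory feedback is stable and the overall coupling is small but fixed, a suitably prepared network converges to an asynchronous balanced state that lasts for all times.

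**Synaptic depression looks like a negative feedback: the faster a neuron fires, the weaker its synapses become. In a randomly connected population it can also act as a positive one. Weakly driven neurons have the most rested synapses. If they are also the most responsive in relative terms, a rise of the common input makes the average spike stronger. A network that relies on depression for its balance amplifies this effect by the square root of its size. For a stochastic spiking model, we prove that the effect can destroy the balanced state and that, with the opposite sign, it can sustain it.**

The theory of dynamical balance explains irregular cortical firing by the cancellation of large excitatory and inhibitory inputs [1]. In its classical form it needs external currents that diverge with the connectivity, an assumption that has been questioned [2,3]. Politi and Torcini [4] observed that short-term depression (STD) [5] makes the balance equations nonlinear, so that they have a nonzero solution even with weak currents. On the basis of a self-consistent approximation and of simulations, they proposed that a stable, asynchronous and heterogeneous regime survives in the thermodynamic limit.

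Whether the dynamics actually selects that solution has remained open. Angulo-Garcia and Torcini [6] studied a rate version of the model. They determined the linear stability of its homogeneous fixed point and described the heterogeneous states by dynamical mean-field theory. A mean-field theory of balance with plastic synapses and strong currents was given earlier in Ref. [7]. It is also known that rate heterogeneity spoils simple closures for presynaptic plasticity [8], and that STD can generate slow population bursts [9].

The rigorous results known to us concern other settings. MacLaurin and Vilanova [10] treat all-to-all networks with static synapses, as long as the balanced manifold attracts; see also Ref. [11]. Cormier, Löcherbach and Schmutz [12] give a stability criterion for networks with STD and couplings of order $1/N$.

Here we keep the graph, the scaling and the plasticity rule of Ref. [4], and use stochastic neurons with instantaneous pulses. Stability turns out to hinge on a correlation that the self-consistent approximation neglects, between the potential of a neuron and its synaptic resources. Complete proofs are in the Supplementary Material.

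### The model

There are two populations $a\in\{e,i\}$ of $N$ neurons each. The spike count $Z^a_j$ has intensity $F^a\varphi(v^a_j(t^-))$. In units of the membrane time,

$$
dv^a_j=(I^a-v^a_j)\,dt+\frac{Gg^a_e}{\sqrt{p^eN}}\sum_kA^{ae}_{jk}\,x^a_k(t^-)\,dZ^e_k-\frac{Gg^a_i}{\sqrt{p^iN}}\sum_kA^{ai}_{jk}\,dZ^i_k. \tag{1}
$$

The $A^{ab}_{jk}$ are independent Bernoulli variables of mean $p^b\in(0,1)$, fixed in time. The couplings $G,g^a_b>0$ and the currents $I^a$ do not depend on $N$. STD affects only excitatory targets: $x^i_k\equiv1$ and $x^e_k=x_k$, where

$$
dx_k=\frac{1-x_k}{\tau}\,dt-u\,x_k(t^-)\,dZ^e_k,\qquad 0<u<1,\quad x_k(0)=x_0\in(0,1]. \tag{2}
$$

We assume throughout that $0<\varphi<1$, $\varphi'>0$, $\varphi(+\infty)=1$, and that the first three derivatives of $\log\varphi$ are bounded by a constant $L$. The *relative gain* is $\chi=\varphi'/\varphi$. Set

$$
\beta^a_b=Gg^a_b\sqrt{p^b},\qquad \kappa=\frac{g^e_i}{g^i_i},\qquad \theta=\frac{g^e_ig^i_e}{g^e_eg^i_i},\qquad \nu_\circ=\frac{1-\theta}{u\tau\theta}.
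$$

Here $\theta$ is the efficacy that balance requires [4], and $\nu_\circ$ is the Poisson rate that produces it. We assume that this rate is attainable, $0<\nu_\circ<F^e$. We say that *inhibition dominates* if

$$
\kappa<1,\qquad \beta^i_eF^e<\beta^i_iF^i. \tag{3}
$$

The parameters of Ref. [4] give $\theta=\kappa=1/4$ and $\nu_\circ=6$ Hz, and they satisfy (3) whenever $F^i>F^e$.

Write $v^a_j=m^a+h^a_j$. The *mean potential* $m^a$ solves Eq. (1) with $A^{ab}_{jk}$ replaced by $p^b$. The remainder $h^a_j$, with $h^a_j(0)=0$, is due to the disorder. We abbreviate $m=m^e$ and $n=m^i$. Balance means that $m$ and $n$ stay of order one.

To give the balanced state every chance, we allow a *preparation*. An input common to each population forces $(m,n)$ to follow a bounded, piecewise continuous path on $[0,t_0]$, deterministic and independent of $N$. The network is then released. The choice $t_0=0$ merely fixes the initial potentials. Probabilities refer to both the graph and the spikes.

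### Self-consistent approach

Let $\mu_t=(\mu^e_t,\mu^i_t)$ denote the empirical laws of $(h^e_j,x_j)$ and of $h^i_j$. For any such pair of laws, define

$$
r^a(m)=F^a\!\int\!\varphi(m+h)\,d\mu^a,\qquad R(m)=F^e\!\int\! x\,\varphi(m+h)\,d\mu^e,\qquad X=\int\! x\,d\mu^e,
$$

$$
\Theta=R/r^e,\qquad q=R-\theta r^e,\qquad w(m,n)=\beta^e_eR(m)-\beta^e_ir^i(n).
$$

A subscript $t$ means that $\mu=\mu_t$. The population rates are $\nu^a(t)=r^a_t(m^a(t))$, and $\Theta$ is the mean efficacy of a spike. With $y=m-\kappa n$, the following equations are exact for $t>t_0$:

$$
\begin{aligned}
dm&=\big(I^e-m+\sqrt N\,w_t(m,n)\big)dt+dM^e,\\
dn&=\big(I^i-n+\sqrt N\,[\beta^i_er^e_t(m)-\beta^i_ir^i_t(n)]\big)dt+dM^i,\\
dy&=\big(I^e-\kappa I^i-y+\sqrt N\,\beta^e_e\,q_t(m)\big)dt+dM^e-\kappa\,dM^i.
\end{aligned}\tag{4}
$$

The martingale $M=(M^e,M^i)$ has jumps $O(N^{-1/2})$ and a bounded variance rate.

On the time scale $N^{-1/2}$ the law $\mu_t$ hardly moves. This leads to the *frozen flow*

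$$
\dot m=w(m,n),\qquad \dot n=\beta^i_er^e(m)-\beta^i_ir^i(n). \tag{5}
$$

Along it, $\dot y=\beta^e_eq(m)$, and the vector $\zeta=(q,w)$ obeys

$$
\dot\zeta=\mathsf S\zeta,\qquad \mathsf S=\begin{pmatrix}0&q'\\ \beta^e_e\beta^i_i\,(r^i)'&\ \beta^e_eR'-\beta^i_i(r^i)'\end{pmatrix}. \tag{6}
$$

The balance conditions are $\zeta=0$. At such a point $q'=r^e\Theta'$, so it is a saddle whenever $\Theta'>0$. Differentiation gives

$$
\Theta'(m)=\operatorname{Cov}_m\big(x,\ \chi(m+h)\big), \tag{7}
$$

where each neuron is weighted by its firing rate $\varphi(m+h)$.

If all neurons have the same potential, this covariance vanishes. Disorder changes that, because neurons with a larger $h$ have fired more and have a smaller $x$. For log-concave $\varphi$ they also have a smaller $\chi$, which makes the covariance positive. The first theorem shows that the resulting instability excludes every balanced regime, including time-dependent ones.

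**Theorem 1.** *Let $\varphi$ be log-concave and assume (3). For every $G>0$, every preparation, and all $K>0$ and $T>t_0$,*

$$
\operatorname{Leb}\{t\in[t_0,T]:|m(t)|\le K\}\longrightarrow0
$$

*in probability as $N\to\infty$. The same holds for the potential $v^e_j$ of any fixed neuron.*

### Mean firing rates and fluctuations

The firing rate is nevertheless regulated. Let $\bar X$ solve $\dot{\bar X}=(1-\bar X)/\tau-u\lambda\bar X$ with $\bar X(0)=x_0$, where

$$
\lambda(t)=\begin{cases}F^e,&t<t_1,\\ 0,&t_1\le t<t_2,\\ \nu_\circ,&t\ge t_2.\end{cases} \tag{8}
$$

If $x_0\le\theta$, then $t_1=0$. Otherwise $t_1$ is the first positive zero of $\int_0^te^s(\bar X-\theta)\,ds$. The time $t_2$ is the first $t\ge t_1$ with $\bar X(t)=\theta$. Both times are finite.

**Theorem 2.** *Let $\varphi$ be log-concave, assume (3), and take $t_0=0$. As $N\to\infty$:*

1. *$X_t\to\bar X(t)$ and $\int_0^t\nu^e\to\int_0^t\lambda$ in probability, uniformly on bounded intervals.*
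2. *The spike trains of any fixed finite set of excitatory neurons converge in law to independent Poisson processes of intensity $\lambda$.*
3. *On every bounded interval contained in $(t_2,\infty)$, the distribution over time of $\nu^e(t)$ converges weakly, in probability, to $(1-\nu_\circ/F^e)\,\delta_0+(\nu_\circ/F^e)\,\delta_{F^e}$.*

After at most one macroscopic burst, every excitatory neuron therefore fires at the rate $\nu_\circ$. This rate depends neither on the currents nor on $G$, and the fluctuations of the in-degree leave no trace in it.

Spike counts in bins of fixed width look asynchronous. The instantaneous rate, however, has limiting temporal variance $\nu_\circ(F^e-\nu_\circ)$. Since statement 3 holds on arbitrarily short intervals, the number of switches between silence and saturation diverges.

### Robustness of the mechanism

Reversing the sign in Eq. (7) produces an asynchronous regime of the kind proposed in Ref. [4].

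**Theorem 3.** *Let $x_0=1$. Suppose that $m_\circ,n_\circ$ solve $F^e\varphi(m_\circ)=\nu_\circ$ and $\beta^i_iF^i\varphi(n_\circ)=\beta^i_e\nu_\circ$, and that*

$$
\chi'(m_\circ)>0,\qquad \kappa\,\chi(m_\circ)<\chi(n_\circ). \tag{9}
$$

*For every small $\delta>0$ there is $G_0>0$ such that each $G\in(0,G_0)$ admits a preparation with the following properties.*

1. *For every $T>t_0$, the processes $m,n,\nu^e,\nu^i$ converge in probability, uniformly on $[t_0,T]$, to deterministic continuous functions.*
2. *For all $t\ge t_0$, the limit satisfies the balance conditions and $|m(t)-m_\circ|<\delta$.*
3. *The limiting distribution of the excitatory potentials is Gaussian. Its variance stays between two positive multiples of $G^2$ for all $t\ge t_0$.*

Note that $G$ is fixed as $N\to\infty$, so excitation and inhibition are each of order $\sqrt N$.

As an example, take the couplings of Ref. [4], $F^i$ slightly larger than $F^e$, and

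$$
\varphi(v)=\frac{\varphi_0+e^v}{1+e^v}.
$$

For $\varphi_0=0$ this is the logistic function, and Theorems 1 and 2 apply. For $\varphi_0>0$ one finds $\chi'>0$ exactly where $\varphi<\sqrt{\varphi_0}$. Theorem 3 then applies if $\varphi_0<\nu_\circ/F^e<\sqrt{\varphi_0}$. A modest floor of spontaneous firing is thus enough to restore balance at weak coupling.

### Conclusions

Solvability of the nonlinear balance equations does not guarantee a balanced state. Without strong currents, balance forces the matrix of mean effective couplings to be singular. Stability on the fast time scale then depends on the covariance (7), however small it is. In this model the covariance destroys balance for log-concave gains under (3), and sustains it at weak coupling under (9).

The theorems are asymptotic and give no crossover size. They do not cover the deterministic oscillators and finite-width pulses of Ref. [4], so they do not contradict the simulations reported there. In particular, a reset creates a further correlation between potential and resources. The error-function gain of Ref. [6] is log-concave but has unbounded $\chi$, so it too lies outside our assumptions. The analogue of Eq. (7) is the natural quantity to measure in those models.

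## Supplementary Material

We fix $T$ and write $\|\cdot\|$ for the supremum over $[0,T]$. Constants $c,C>0$ do not depend on $N$, and "whp" means with probability tending to one.

Averaging the likelihood row by row goes back to Ben Arous and Guionnet [13]. It was combined with Lindeberg's method in Ref. [14]. Here the mean potential may oscillate arbitrarily fast, and the martingale of Lemma 2 is designed to allow for this.

### Conditioning on the spikes

By Eq. (1),

$$
h^a_j(t)=\frac1{\sqrt N}\sum_kJ^a_{jk}Y^a_k(t),\qquad Y^a_k(t)=\int_0^te^{s-t}x^a_k(s^-)\,dZ_k(s). \tag{S1}
$$

The index $k$ now runs over all $2N$ neurons, with $x^a_k=1$ for inhibitory $k$. The $J^a_{jk}$ are independent, centred and bounded by $CG$, with variances at least $cG^2$. The operator norm of $J^a$ is therefore at most $CG\sqrt N$ whp [15, Thm. 4.4.5]. We drop the label $a$ when it is clear.

Give each neuron an independent Poisson clock $P_j$ of rate $\omega=2\max(F^e,F^i)$. At a ring, the outcome is a spike ($\sigma=1$) with probability $\pi(1,v)=F^a\varphi(v)/\omega$, and no spike with probability $\pi(0,v)=1-\pi(1,v)$. Both functions $\log\pi(\sigma,\cdot)$ are $L$-Lipschitz. For a large constant $C_0$, the event $\Omega=\{N^{-1}\sum_kP_k(T)^3\le C_0\}$ holds whp.

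Let $\mathcal G_t$ be generated by the rings and outcomes up to time $t$, without the graph. The processes $m,n,x_k,Y_k$ are adapted to it. Let $h'$ be the field (S1) built from a fresh independent row $J'$, and let $\langle\cdot\rangle$ be the average over $J'$ at fixed spikes. Define

$$
\mathcal L_j(t)=\prod_{\text{rings }s\le t\text{ of }j}\pi\big(\sigma_s,\,m^a(s^-)+h'(s^-)\big),\qquad D_j=\frac{\mathcal L_j}{\langle\mathcal L_j\rangle}.
$$

Given the graph and the ring times, the probability of a sequence of outcomes is the product over $j$ of $\mathcal L_j$, evaluated at the true row $j$. By Bayes' formula, the rows are independent given $\mathcal G_t$, and

$$
\mathbb E[\Psi(h_j)\mid\mathcal G_t]=\langle D_j(t)\Psi(h')\rangle \tag{S2}
$$

for functionals $\Psi$ of the path on $[0,t]$. The Lipschitz bound and Jensen's inequality give

$$
\log D_j(t)\le L\sum_{\text{rings }s\le t\text{ of }j}\big(|h'(s^-)|+\langle|h'(s^-)|\rangle\big). \tag{S3}
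$$

**Lemma 1.** *For every $\gamma>0$, $\mathbb E[1_\Omega e^{\gamma\|h_j\|}]\le C_\gamma$. For every $\eta\in(0,1)$, whp,*

$$
\frac1N\sum_j\big(|h_j(t)-h_j(s)|^2+|x_j(t)-x_j(s)|^2\big)\le C\eta\qquad\text{whenever }|t-s|\le\eta.
$$

*Proof.* Each $e^tY_k(t)$ is nonnegative and nondecreasing. By Hoeffding's lemma, the increments of $e^th'(t)$ under $\langle\cdot\rangle$ are sub-Gaussian with variance proxy $C|a(t)-a(s)|$, where $a(t)=N^{-1}\sum_ke^{2t}Y_k(t)^2$. On $\Omega$ we have $a\le C$. Dudley's chaining inequality [15, Thm. 8.1.6] then gives $\|h'\|$ a uniform Gaussian tail, so $\langle e^{\gamma\|h'\|}\rangle\le Ce^{C\gamma^2}$.

Put $P=P_j(T)+1$. By Hölder's inequality, (S2) and (S3), on $\Omega$,

$$
\mathbb E[e^{\gamma\|h_j\|}\mid\mathcal G_T]\le\Big(e^{CP}\big\langle e^{(\gamma+L)P\|h'\|}\big\rangle\Big)^{1/P}\le e^{C_\gamma P}.
$$

The right side has finite mean, which proves the first claim.

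The increments of $Y_k$ and $x_k$ over $(s,t]$ are at most $C\eta(1+P_k(T))+P_k(t)-P_k(s)$. The second claim follows from the law of large numbers for the clocks on a grid of mesh $\eta$, and from the operator norm bound. ∎

Let $\mathcal K_B$ be the weakly compact set of pairs of laws with $\int e^{2L|h|}d\mu^a\le B$. The function $h\mapsto\varphi(m+h)/\varphi(m)$ lies between $e^{-L|h|}$ and $e^{L|h|}$, and its derivative is at most $Le^{L|h|}$. Hence, on $\mathcal K_B$,

$$
c\,\varphi\le r^a\le C\varphi, \tag{S4}
$$

and $r^a$, $R$, their derivatives and $\Theta$ depend continuously on $\mu$, *uniformly on $\mathbb R$*.

Fix $K$ and put $\ell(t)=\operatorname{Leb}\{s\in[t_0,t]:|m(s)|\le K\}$. Also define

$$
\Gamma^a(s,t)=\frac1N\sum_k\operatorname{Var}(J^a_{1k})\,Y^a_k(s)Y^a_k(t)\ \ge0. \tag{S5}
$$

By Lemma 1, its proof and Eq. (4), the processes $\mu$, $\Gamma$, $M$, $\ell$, $\int\nu^e$ and $y/\sqrt N$ are tight, with continuous limit points. The least $B$ such that $\mu_t\in\mathcal K_B$ for all $t\le T$ is also tight. A *limit point* will mean the limit of all these variables along a subsequence, realised almost surely by Skorokhod's theorem.

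### The test neuron

**Lemma 2.** *Fix a population $a$ and a time $t$, and put $f'=F^a\varphi(m^a+h')$. For bounded measurable $\Psi$ and measurable $\alpha:[0,t]\to[0,1]$,*

$$
\frac1N\sum_j\Psi(h_j)\prod_{\text{spikes }s\le t\text{ of }j}\alpha(s)\ -\ \Big\langle\Psi(h')\,e^{-\int_0^t(1-\alpha)f'}\Big\rangle\longrightarrow0
$$

*in probability. If $\Psi(h)=\psi(h(t))$ with $\psi\in C^3_b$, the average may be replaced by the average $\langle\cdot\rangle_\Gamma$ over a centred Gaussian process of covariance $\Gamma^a$.*

*Proof.* Work in the filtration $\mathcal G_t\vee\sigma(J')$. At a ring of $j$, the outcome $\sigma$ has conditional probability $\bar\pi_j(\sigma)=\langle D_j\,\pi(\sigma,m^a+h')\rangle$, with left limits understood. That outcome multiplies $D_j$ by $\pi(\sigma,m^a+h')/\bar\pi_j(\sigma)$. At all other times $D_j$ is constant. Consider

$$
W_j(t)=D_j(t)\,e^{\int_0^t(1-\alpha)f'}\prod_{\text{spikes }s\le t\text{ of }j}\alpha(s).
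$$

Its drift is $W_j$ times

$$
\omega\big[\alpha\,\pi(1,m^a+h')+\pi(0,m^a+h')-1\big]+(1-\alpha)f'=0.
$$

Stop all the $W_j$ when $|h'|$ exceeds a fixed level $H$ or when $N^{-1}\sum_kP_k^3$ exceeds $C_0$. By (S3), the stopped $W_j$ is at most $e^{C_H(1+P_j(T))}$, so it is a square-integrable martingale. Different $W_j$ have finite variation and no common jumps, so they are orthogonal. Their average is therefore $1+O(N^{-1/2})$ in $L^2$.

Let $\Psi_H=\Psi\,1\{\sup_{[0,t]}|h|\le H\}$. Multiply the last estimate by $1_\Omega\Psi_H(h')e^{-\int_0^t(1-\alpha)f'}$ and average over $J'$. By (S2), this proves the claim for $\Psi_H$, with $\mathbb E[\Psi_H(h_j)\mid\mathcal G_t]$ in place of $\Psi_H(h_j)$. The rows are conditionally independent, so removing the conditional expectations costs $O(N^{-1/2})$ in $L^2$. The exponential moments of $\|h_j\|$ and $\|h'\|$ allow $H\to\infty$.

Finally, replace the entries of $J'$ one at a time by Gaussians of the same variance. The functional being averaged has three bounded derivatives in the supremum norm, uniformly in $m^a$. Taylor's formula bounds the total error by $CN^{-3/2}\sum_kP_k(T)^3$, which tends to zero on $\Omega$. ∎

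The solution of Eq. (2) is

$$
x_j(t)=x_0e^{-t/\tau}(1-u)^{Z_j(t)}+\frac1\tau\int_0^te^{(s-t)/\tau}(1-u)^{Z_j(t)-Z_j(s)}\,ds.
$$

Apply Lemma 2 with $\alpha=1-u1_{(s,t]}$ and integrate over $s$. This gives

$$
\frac1N\sum_jx_j(t)\,\psi(h_j(t))-\big\langle\Xi_t\,\psi(h(t))\big\rangle_\Gamma\longrightarrow0, \tag{S6}
$$

where $\dot\Xi=(1-\Xi)/\tau-uf\Xi$, $\Xi_0=x_0$ and $f=F^e\varphi(m+h)$. Note that $1\ge\Xi\ge x_{\min}=\min\{x_0,(1+u\tau F^e)^{-1}\}$.

Suppose $\Gamma(t,t)>0$. Given $h(t)=z$, the Gaussian path equals $z\,\Gamma(\cdot,t)/\Gamma(t,t)$ plus a process whose law does not depend on $z$. The regression $\xi(z)=\langle\Xi_t\mid h(t)=z\rangle_\Gamma$ therefore satisfies

$$
-\xi'(z)=uF^e\!\int_0^t\frac{\Gamma(s,t)}{\Gamma(t,t)}\Big\langle\Xi_s\,e^{-\int_s^t(1/\tau+uf)}\,\varphi'(m(s)+h(s))\ \Big|\ h(t)=z\Big\rangle_\Gamma ds\ \ge0. \tag{S7}
$$

We also need a lower bound on $\Gamma$. Keep only the excitatory $k$ in (S5), and use $Y_k(t)\ge e^{s-t}Y_k(s)$ and the Cauchy–Schwarz inequality. The martingale part of $N^{-1}\sum_kY_k$ tends to zero, so, uniformly in $s\le t$,

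$$
\Gamma^e(s,t)\ge cG^2e^{s-t}\Big(\int_0^se^{s'-s}R_{s'}(m(s'))\,ds'\Big)^2-o(1). \tag{S8}
$$

Moreover, whp, $R_t(m)\ge c$ for all $t\le T$ and $|m|\le K$. Indeed, the drift of $X$ is $(1-X)/\tau-uR$ with $R\le F^eX$, so $X\ge x_{\min}-o(1)$. Also $N^{-1}\sum_jh_j^2\le C$, and Chebyshev's inequality gives the bound.

**Lemma 3.** *Let $\varphi$ be log-concave. For any limit point and any fixed $t$, almost surely on $\{\ell(t)>0\}$, we have $\Theta_t'>0$ on $\mathbb R$.*

*Proof.* By Lemma 2, (S6), (S7) and Helly's selection theorem, under the limiting $\mu^e_t$ the variable $h$ is a centred Gaussian and $\mathbb E[x\mid h]$ is nonincreasing.

Gaussian integration by parts gives $\langle\Xi_th(t)\rangle_\Gamma=\Gamma(t,t)\langle\xi'(h(t))\rangle_\Gamma$. When $|m(s)|\le K$ we have $\langle\varphi'(m(s)+h(s))\rangle_\Gamma\ge c$. By (S8), $\Gamma(s,t)\ge c\,\ell(s)^2-o(1)$. Inserting these bounds in (S7) and passing to the limit, with uniformly bounded second moments, we obtain

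$$
\int xh\,d\mu^e_t\le-c\int_{t_0}^t\ell^2\,d\ell=-\frac c3\,\ell(t)^3.
$$

If $\ell(t)>0$, the Gaussian is thus nondegenerate and $\mathbb E[x\mid h]$ is not constant. The function $\chi$ is nonincreasing, positive and tends to zero at $+\infty$, so it is not constant either. Two nonconstant nonincreasing functions have positive covariance under any law with a positive density. The claim follows from Eq. (7). ∎

### Escape from the balanced region

In this section $\varphi$ is log-concave and (3) holds. Log-concavity gives

$$
\varphi(v-d)\le e^{-\chi(v)d}\varphi(v)\qquad(d\ge0). \tag{S9}
$$

We shall use an elementary *barrier bound*. Suppose that a process has jumps at most $1$, a martingale part bounded by $B$, and nonpositive drift above a level $a$. Then it never exceeds the larger of $a$ and its initial value by more than $2B+1$.

By (3), the drift of $n$ is negative for large $n$, uniformly on $\mathcal K_B$. Hence $\sup_tn(t)$ is tight. We include it among the variables that define a limit point.

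**Lemma 4.** *Let $\mu\in\mathcal K_B$ satisfy $\Theta'>0$ on $\mathbb R$. There are a neighbourhood $\mathcal V$ of $\mu$ in $\mathcal K_B$ and $\delta>0$ with the following property. Fix $t\ge t_0$. Let $T_*$ be the first $s\ge t$ at which $\mu_s\notin\mathcal V$, or $n(s)>B$, or $|M(s)-M(t)|>\delta$, or $s=t+\delta$. Then $\ell(T_*)-\ell(t)\to0$ in probability.*

*Proof.* We condition on a graph that satisfies the operator norm bound, and stop the network at $T_*$. Functions without a time subscript refer to $\mu$. The choice of $\mathcal V$ and $\delta$ is made last. Since $\Theta$ increases, $q$ has at most one zero, where it passes from negative to positive. The frozen flow thus has at most one equilibrium, and it is a saddle.

*Step 1: frozen orbits.* By Eq. (6), $\dot w$ has the sign of $q$ wherever $w=0$. So the sets $\{q>0,w>0\}$ and $\{q<0,w<0\}$ are forward invariant, and in them $m$ moves away from the zero of $q$. A nonconstant orbit enters one of these sets as soon as $w$ vanishes. Consequently $m$ is eventually monotone, and there are three cases.

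- If $m$ has a finite limit, then $n$ converges by (5) and (3). The orbit tends to the saddle.
- If $m\to+\infty$, then $n$ is bounded above by (3). So $y\to+\infty$, and $q$ must be positive for large arguments.
- If $m\to-\infty$, then eventually $w\le0$. Since $R\ge c\varphi$, (S4) gives $\varphi(n)\ge c\varphi(m)$, and (S9) gives $n\ge m-C$. So $y\le(1-\kappa)m+C\to-\infty$, and $q$ must be negative for very negative arguments.

*Step 2: traps.* If $q$ is positive somewhere, choose $m_+>K+2$ with $q(m_+-2)>0$. Then choose $y_+$ so large that $w\ge c$ for $m\in[m_+-2,m_+]$ and $y\ge y_+-2$. This is possible because $r^i(-\infty)=0$. Set $\mathcal D_+=\{m>m_+,\ y>y_+\}$.

For small $\mathcal V$, the uniform continuity of $\Theta$ in $\mu$ gives $q_s\ge0$ on all of $[m_+-2,\infty)$. To leave $\{m>m_+-2,\ y>y_+-2\}$ starting from $\mathcal D_+$, one coordinate must cross a strip of width $2$ in which its drift is at least $-C$. For small $\delta$ this cannot happen before $T_*$. So $\ell$ stops growing once the network enters $\mathcal D_+$.

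If $q$ is negative somewhere, define $\mathcal D_-=\{m<m_-,\ y<y_-\}$ symmetrically. The required sign of $w$ is available because, where $q<0$,

$$
w(m,+\infty)\le\kappa(\beta^i_eF^e-\beta^i_iF^i)<0.
$$

By Step 1, every frozen orbit either enters a trap or tends to the saddle.

*Step 3: time spent near the saddle.* Consider an average $N^{-1}\sum_jb(x_j)\varphi(v^a_j)$ with $b$ affine (constant if $a=i$). By Taylor's formula, a spike of neuron $k$ changes it by its derivative in $m^a$ times the jump of $m^a$, plus

$$
N^{-3/2}x^a_k\sum_jJ^a_{jk}\,b(x_j)\varphi'(v^a_j)+O(N^{-1}). \tag{S10}
$$

By the operator norm bound, the squares of these remainders sum over $k$ to $O(N^{-1})$. Their absolute values therefore sum to $O(1)$. Between spikes, the average moves at speed $O(1)$ as long as $(m,n)$ is bounded. Thus $\zeta_s=(q_s(m),w_s(m,n))$ satisfies

$$
d\zeta=\big(\sqrt N\,\mathsf S_s\zeta+O(1)\big)ds+\nabla\zeta\,dM+d\tilde M,
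$$

where $\nabla\zeta$ is the Jacobian in $(m,n)$. The martingale $\tilde M$ has variance rate $O(N^{-1})$ and jumps $O(N^{-1/2})$.

At the saddle $\nabla\zeta$ is invertible, and the covariance rate of $M$ is

$$
F^e\!\int\varphi(m+h)\,(\beta^e_ex,\beta^i_e)^{\otimes2}\,d\mu^e+r^i(n)\,(\beta^e_i,\beta^i_i)^{\otimes2}.
$$

This matrix is positive definite. A null vector would be proportional to $(1,-\kappa)$ and would force $x=\theta$ almost surely, contradicting $\Theta'>0$.

Let $U,V$ be the unstable and stable components of $\zeta$ for the matrix $\mathsf S$ at the saddle. We use the Chetaev-type function $Q=U^2-\gamma V^2$. Choose $\gamma>0$ so small that the variance rate of $U$ exceeds $2\gamma$ times that of $V$ at the saddle. In a small neighbourhood of the saddle, for small $\mathcal V$ and large $N$, the drift of $Q$ is at least

$$
c\sqrt N|\zeta|^2-C|\zeta|+c\ \ge\ c'(1+\sqrt N|\zeta|^2).
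$$

The variance rate of $Q$ is at most $C(|\zeta|^2+N^{-1})$.

Fix a large $\Lambda$ and let $g(Q)=\Lambda^{-1}\operatorname{arsinh}(\Lambda Q)$. Then $g'\ge(1+C\Lambda|\zeta|^2)^{-1}$ and $|g''|\le\Lambda$. Since $\zeta$ is bounded, for large $N$ the drift of $g(Q)$ is at least

$$
c'\,\frac{1+\sqrt N|\zeta|^2}{1+C\Lambda|\zeta|^2}-C\Lambda(|\zeta|^2+N^{-1})\ \ge\ \frac{c'}2.
$$

Also $|g(Q)|\le C\Lambda^{-1}\log\Lambda$. Optional stopping, followed by $\Lambda\to\infty$, shows that the mean exit time from the neighbourhood tends to zero, uniformly in the starting point.

*Step 4: direction of exit.* Let $z_\pm$ be linear coordinates in the $(m,n)$ plane along the unstable and stable directions of the saddle. Take the box $\{|z_+|\le\rho,\ |z_-|\le\eta\rho\}$, with $\rho\ll\eta\ll1$, inside the neighbourhood of Step 3.

In the strips $\eta\rho/2\le|z_-|\le\eta\rho$ the drift of $z_-$ points inward. For small $\mathcal V$ and $\delta$, a network that enters the core $\{|z_+|<\rho,\ |z_-|<\eta\rho/2\}$ therefore leaves the box through a face $z_+=\pm\rho$.

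Along the unstable direction, $(q,w)$ is to first order proportional to $(q',\lambda_+)$, where $\lambda_+>0$ is the unstable eigenvalue. So $q$ and $w$ have the same sign on these two faces. By Step 1, every frozen orbit starting there enters a trap.

*Step 5: conclusion.* Choose $B'\ge B$ such that $w\ge c$ when $|m|\le K+1$ and $n\le-B'$. Let $\mathcal C=\{|m|\le K+1,\ |n|\le B'\}$.

Take a smooth nondecreasing $\psi$ with $\psi'=1$ on $[-K,K]$ and $\psi'=0$ outside $[-K-1,K+1]$. Until the network hits $\mathcal C$, the drift of the bounded process $\psi(m)$ is at least $c\sqrt N\psi'(m)-C$. During this stage, $\ell$ grows by $O(N^{-1/2})$ in mean.

The traps and the core are open. By compactness, there is a time $s_0$ within which all frozen orbits from $\mathcal C$ enter a trap or the core, and all those from the two faces enter a trap, with a uniform margin. By Gronwall's inequality, the network follows the frozen flow within this margin for a time $s_0/\sqrt N$, provided that $\mathcal V$ and $\delta$ are small and $N$ is large.

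After hitting $\mathcal C$, the network is therefore trapped within a time $2s_0/\sqrt N$ plus at most one visit to the box. Step 3 completes the proof. If there is no saddle, Steps 3 and 4 are not needed. ∎

*Proof of Theorem 1.* For each integer $B$, countably many neighbourhoods from Lemma 4 cover the laws in $\mathcal K_B$ with $\Theta'>0$. Take a limit point and fix $t\in[t_0,T)$. By Lemma 3, almost surely on $\{\ell(t)>0\}$, the law $\mu_t$ lies in one of these neighbourhoods, with $B$ larger than the limiting bounds on $\mu$ and $n$.

The limits $\mu$ and $M$ are continuous, so the corresponding $T_*$ stays bounded away from $t$. By Lemma 4, the limit $\ell$ is constant just to the right of $t$. Fubini's theorem gives $\ell\dot\ell=0$ almost everywhere. Since $\ell$ is Lipschitz and $\ell(t_0)=0$, it vanishes identically. The statement for $v^e_j$ follows because $\|h_j\|$ is tight. ∎

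### The bursting limit

*Proof of Theorem 2.* We argue along a limit point. Constants may depend on its bounds for $\mu$, $M$ and $n$.

*Step 1: decorrelation.* By Theorem 1,

$$
\int_0^T\big|\varphi(m+h)-1_{\{m>0\}}\big|\,dt\longrightarrow0 \tag{S11}
$$

in probability, uniformly over paths $h$ with $\|h\|$ bounded. Hence $\Xi_t$ in (S6) becomes independent of $h$, and $\mathbb E[x\mid h]$ is constant under the limiting $\mu^e_t$. This holds for all rational $t$, and so for all $t$ by continuity. Thus

$$
\sup_{t\le T}\ \sup_{m\in\mathbb R}|\Theta_t(m)-X_t|\longrightarrow0. \tag{S12}
$$

*Step 2: depth of the silent phases.* Define $b_N$ by $\varphi(b_N)=N^{-1/2}$. Then $b_N\to-\infty$ and, by (S9), $|b_N|\le C\log N$.

The drift of $n$ is at least $I^i-n-C\sqrt N\varphi(n)$, which is positive for $n\le b_N$ and large $N$. The drift of $d=n-m$ is at most

$$
I^i-I^e-d+\sqrt N\,\big[\beta^i_er^e_t(m)-(1-\kappa)\beta^i_ir^i_t(n)\big].
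$$

Since $n\le C$, (S4) and (S9) make this negative for large $d$. The barrier bound gives

$$
b_N-C\le n\le C,\qquad m\ge n-C. \tag{S13}
$$

So $m/\sqrt N$ and $y/\sqrt N$ have the same limit $\bar y\ge0$. Write $\bar X$ and $\int\lambda$ for the limits of $X$ and $\int\nu^e$; we must show that they are given by Eq. (8). By (2), (4) and (S12), almost everywhere,

$$
\dot{\bar y}=-\bar y+\beta^e_e\lambda(\bar X-\theta),\qquad \dot{\bar X}=\frac{1-\bar X}\tau-u\lambda\bar X. \tag{S14}
$$

Moreover $\bar y(0)=0$, $0\le\lambda\le F^e$, and $\lambda=F^e$ wherever $\bar y>0$.

*Step 3: ignition is immediate.* We claim that $\bar y$ cannot vanish identically on a compact interval of positive length on which $\bar X>\theta$. Put $z=y-(1-\kappa)b_N$. By (S13), $z\ge-C$ and $m\ge b_N+z-C$. On such an interval, (S4) and (S12) show that the drift of $z$ is at least

$$
(1-\kappa)|b_N|-C-z+c\sqrt N\,\varphi(b_N+z).
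$$

By (S9), for all small $\epsilon$ and $-C\le z\le\epsilon\sqrt N$, this is at least

$$
c'\big(|b_N|+\min\{e^{\chi(0)z},\sqrt N\}\big),
$$

with $c'$ independent of $\epsilon$. Subtracting the bounded martingale part from $z$ only changes $c'$. The time needed to reach $\epsilon\sqrt N$ is therefore at most

$$
C\int_{-C}^\infty\frac{dz}{|b_N|+e^{\chi(0)z}}+C\epsilon+o(1)=C\epsilon+o(1).
$$

For small $\epsilon$ this is shorter than the interval, which proves the claim.

*Step 4: solving the limit equations.* Where $\bar X>\theta$, the function $e^t\bar y$ is nondecreasing. By Step 3 it is positive there for $t>0$. So $\lambda=F^e$ there, and $\dot{\bar X}<0$ because $\nu_\circ<F^e$. Hence $\{\bar X>\theta\}$ is empty or an initial interval.

If $x_0>\theta$, then $\lambda=F^e$ until $\bar y$ returns to zero, which happens at $t_1$. In all cases $\bar X\le\theta$ after $t_1$, so $\bar y$ stays at zero and $\lambda(\bar X-\theta)=0$. While $\bar X<\theta$ we thus have $\lambda=0$ and $\dot{\bar X}>0$. So $\bar X$ reaches $\theta$ at $t_2$ and stays there, which forces $\lambda=\nu_\circ$. This proves statement 1.

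*Step 5: spike trains.* By (S11) and Lemma 1, both $\nu^e$ and the intensity of any fixed excitatory neuron differ from $F^e1_{\{m>0\}}$ by $o(1)$ in $L^1[0,T]$. Together with statement 1, this gives statement 3.

For finitely many neurons and continuous $\alpha_j$ with values in $[0,1]$, the process

$$
\prod_j\Big(e^{\int_0^t(1-\alpha_j)F^e\varphi(v_j)}\prod_{\text{spikes }s\le t\text{ of }j}\alpha_j(s)\Big)
$$

is a bounded martingale of mean one. Its exponents converge in probability to the constants $\int_0^t(1-\alpha_j)\lambda$. The joint Laplace functional therefore converges to that of independent Poisson processes, which is statement 2. ∎

### The asynchronous limit

*Proof of Theorem 3.* Let $\mathcal W=[m_\circ-\delta,m_\circ+\delta]$, with $\delta$ so small that $\chi'\ge c$ within distance $2\delta$ of $m_\circ$. We work with a limit point. Since $Y_k(t)\le\int_0^te^{s-t}dP_k(s)$, we have $\Gamma^a(t,t)\le CG^2$. Hence $\Theta_t=X_t+O(G)$ on $\mathcal W$. These constants, and those in Steps 2–4, depend neither on $T$ nor on $G\le1$.

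*Step 1: closed equations.* Suppose that $(m,n)$ converges on $[0,t)$. Through Laplace functionals, Lemma 2 identifies the limiting empirical law of the spike trains of population $a$. It is the Poisson law with random intensity $F^a\varphi(m^a+h)$, where $h$ is Gaussian with covariance $\Gamma^a$. Since $Y_k\le P_k$, the second moments in (S5) converge to those of this law. This is a closed equation for $\Gamma$.

Compare two solutions. Let $\Delta(t)$ be the largest difference between their functions $m,n,\Gamma^e,\Gamma^i$ at times up to $t$. For a Poisson process, the derivative of an expectation with respect to the intensity at time $s$ is the mean effect of adding a point at $s$. So the moments in (S5), conditional on $h$, have bounded first and second derivative kernels with respect to the intensity. Gaussian interpolation between the two covariances then gives

$$
\sup_{s,s'\le t}|\Gamma^a-\tilde\Gamma^a|(s,s')\le C_T\int_0^t\Delta(s)\,ds. \tag{S15}
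$$

Interpolating in the same way in (S6), and using (S15), gives the same bound for the differences between the functions $r^a_t$ and $R_t$. If $(m,n)$ is prescribed, Gronwall's lemma shows that $\Gamma$, $r^a_t$ and $R_t$ have unique, deterministic limits.

*Step 2: preparation.* Hold $(m,n)$ at $(m_1,n_\circ)$, where $m_1=m_\circ+\delta/2$. Then

$$
\dot X=(1-X)/\tau-uF^e\varphi(m_1)X+O(G),\qquad X_0=1.
$$

Since $F^e\varphi(m_1)>\nu_\circ$, for small $G$ the deterministic limit $q_t(m_1)$ has a first zero $t_0$. This time is at least some constant $t_*>0$. At $t_0$, set $n$ to the root of $\beta^i_ir^i_{t_0}(n)=\beta^i_er^e_{t_0}(m_1)$, computed with the limiting functions, and release the network. It starts at an equilibrium of the limiting frozen flow.

*Step 3: stability.* Let $t\ge t_0$, and suppose that the limit $m(s)$ exists and lies in $\mathcal W$ for $s<t$. By (S8), $\Gamma^e(s,t)\ge cG^2$ for $t-t_*/2\le s\le t$. By (S7), $\xi'(z)\le-c$ for $|z|\le\delta$.

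Write the covariance (7) using two independent copies $h,\tilde h$ of the weighted Gaussian. Splitting according to whether both lie in $[-\delta,\delta]$, we find, for $m\in\mathcal W$ and small $G$,

$$
\Theta_t'(m)=\tfrac12\,\mathbb E\big[(\xi(h)-\xi(\tilde h))(\chi(m+h)-\chi(m+\tilde h))\big]\le-cG^2+Ce^{-c\delta^2/G^2}\le-c'G^2. \tag{S16}
$$

There is thus at most one equilibrium with $m\in\mathcal W$. It has $n=n_\circ+O(\delta+G)$ and $\det\mathsf S>0$. By (9),

$$
\operatorname{tr}\mathsf S=\beta^i_e\nu_\circ\big[\kappa\chi(m_\circ)-\chi(n_\circ)+O(\delta+G)\big]<0.
$$

The equilibrium is therefore exponentially stable.

*Step 4: confinement.* Suppose that the limit of $(m,n)$ follows this equilibrium on $[t_0,t')$, with $m$ in the interior of $\mathcal W$. Fix $m'\in\mathcal W$ and expand $q_t(m')$ as in (S10). The leak of the $h_j$ contributes a drift $O(G)$. Their jumps contribute $O(G)$ at first order, by the operator norm bound, and $O(G^2)$ at second order. The martingale part vanishes in the limit. Adding the drift due to Eq. (2), and using $X=\theta+O(G)$, we obtain

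$$
\partial_tq_t(m')=u\theta F^e\varphi(m')\,\big[\nu_\circ-F^e\varphi(m(t))\big]+O(G)
$$

for almost every $t\in(t_0,t')$.

Suppose that $m(t)\to m'=m_\circ+\delta$ as $t\uparrow t'$. By (S16), $q_t(m')<0$ for $t<t'$, whereas $q_{t'}(m')=0$. But for $G\ll\delta$ the derivative above is negative near $t'$, a contradiction. The lower end of $\mathcal W$ is excluded in the same way.

*Step 5: tracking.* Along a compact continuous branch of exponentially stable equilibria, there is a time $s_0$ in which the frozen flow halves every small distance to the equilibrium. Over real times $s_0/\sqrt N$, the increments of $\mu$ and $M$ are uniformly $o(1)$. By Eq. (4) and Gronwall's inequality, the distances of the network from the branch at successive multiples of $s_0/\sqrt N$ obey $d_{k+1}\le d_k/2+o(1)$. A network that starts within $o(1)$ of the branch therefore stays within $o(1)$ of it.

Let $t'\ge t_0$ be the supremum of the times up to which $(m,n)$ converges uniformly to an equilibrium with $m$ inside $\mathcal W$. By Steps 3 and 4, the equilibrium at $t'$ is stable and still inside $\mathcal W$. Since $\mu_t$ is continuous, the implicit function theorem continues the branch beyond $t'$ if $t'<T$, and the network tracks it. So the convergence holds on all of $[t_0,T]$.

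Finally, (S16) and $(r^i)'\ge c$ show that the equilibrium depends on $r^a_t$ and $R_t$ in a Lipschitz way. Step 1 then gives $\Delta(t)\le C_{T,G}\int_0^t\Delta$ for any two realisations of any limit points. Hence $\Delta=0$, and the limit is unique and deterministic. The potentials are Gaussian by Lemma 2, and $cG^2\le\Gamma^e(t,t)\le CG^2$ was shown above. ∎

## References

1. C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).
2. Y. Ahmadian and K. D. Miller, Neuron **109**, 3373 (2021).
3. R. Khajeh, F. Fumarola and L. F. Abbott, PLOS Comput. Biol. **18**, e1008836 (2022).
4. A. Politi and A. Torcini, *A robust balancing mechanism for spiking neural networks*, arXiv:2401.12559 (2024).
5. M. Tsodyks, K. Pawelzik and H. Markram, Neural Comput. **10**, 821 (1998).
6. D. Angulo-Garcia and A. Torcini, *A theory for self-sustained balanced states in absence of strong external currents*, arXiv:2510.17492 (2025).
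7. G. Mongillo, D. Hansel and C. van Vreeswijk, Phys. Rev. Lett. **108**, 158101 (2012).
8. R. Gast, T. R. Knösche and H. Schmidt, Phys. Rev. E **104**, 044310 (2021).
9. M. Tsodyks, A. Uziel and H. Markram, J. Neurosci. **20**, RC50 (2000).
10. J. MacLaurin and P. Vilanova, *The hydrodynamic limit of neural networks with balanced excitation and inhibition*, arXiv:2412.17273 (2024).
11. C. Quiñinao and J. Touboul, *Balanced dynamics in strongly coupled networks*, arXiv:2501.11769 (2025).
12. Q. Cormier, E. Löcherbach and V. Schmutz, *On large networks of integrate-and-fire neurons with short-term synaptic plasticity*, arXiv:2607.16017 (2026).
13. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).
14. A. Dembo, E. Lubetzky and O. Zeitouni, Ann. Appl. Probab. **31**, 2864 (2021).
15. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
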